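\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,bm,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\W}{\mathbb{W}}

\begin{document}
\title{Universal Inference without Data Splitting:\\ A Wilks Identity for Convex Families\\ of Composite Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Nguyen2020} obtained finite-sample valid inference from composite likelihood ratios by splitting the data. We remove the split when the numerator is fitted over a compact convex family, of finite or infinite dimension, whose densities are upper semicontinuous in the index and have a positive lower envelope. The fit is a randomized maximum composite likelihood estimator that uses the whole sample and interpolates some number $K$ of its random thresholds. Once those $K$ ratios are set to zero, every product of in-sample ratios has mean at most one, and exactly one for correctly specified convex likelihood models. The in-sample log-likelihood ratio $\hat\Lambda$ satisfies $\E[(1-\lambda)^{K}e^{\lambda\hat\Lambda}]\le1$ for $0<\lambda<1$, at every sample size and with no entropy condition. Thus $K$ is an observable number of degrees of freedom. If ratios within the family are bounded, then $K$ also calibrates the ordinary maximized ratio. If the family is moreover a correctly specified convex likelihood model, then $K$ and the ordinary log-likelihood ratio have the same mean, up to factors that depend only on the bound.
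\end{abstract}

\section{Introduction}

Let $\mathbf{X}_n=(\bX_1,\dots,\bX_n)$ consist of independent and identically distributed (IID) copies of a random vector $\bX$, with values in a Borel set $\mathbb{X}\subseteq\mathbb{R}^d$. Write $[n]=\{1,\dots,n\}$. Suppose that the data generating process (DGP) is specified only through $J$ marginal or conditional densities
\[
p_j(\bx;\bt)=p(\bx_{A_j}\mid\bx_{C_j};\bt),\qquad j\in[J],\quad\bt\in\Theta,
\]
where $A_j,C_j\subseteq[d]$ are disjoint and $C_j$ may be empty. These densities are correct at some $\bt^*$, and the joint law is otherwise arbitrary. Non-negative weights $\omega_j$ that sum to one define the composite likelihood (CL)
\[
p_{\bm\omega}(\bx;\bt)=\prod_{j=1}^Jp_j(\bx;\bt)^{\omega_j}.
\]
The ordinary likelihood is the case $J=1$, $A_1=[d]$.

If $q_j$ is any density of the same form as $p_j$, then $q_j(\bX)/p_j(\bX;\bt^*)$ has mean at most one. By the arithmetic--geometric mean inequality, $q=\prod_jq_j^{\omega_j}$ therefore satisfies
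\begin{equation}
\E\left[q(\bX)/p_{\bm\omega}(\bX;\bt^*)\right]\le1.\label{eq:basic}
\end{equation}
This is the inequality that \citet{Nguyen2020} uses to carry the universal inference of \citet{Wasserman2020} over to CLs. One fits $q$ on half of the sample, multiplies the ratios over the other half, and applies Markov's inequality. The split protects against overfitting, at a cost in power \citep{Dunn2023}.

Classical theory allows for overfitting in another way, by counting degrees of freedom \citep{Wilks1938}. That count is asymptotic, and it fails for mixtures and shape-constrained models. For CLs, the limit law also depends on the unspecified joint distribution \citep{Varin2011}, so it cannot be simulated from the model. We ask whether some observable quantity can serve as the degrees of freedom, in finite samples and with the generality of (\ref{eq:basic}).

We give an affirmative answer for compact convex families of numerators with a positive lower envelope. Each term of the log-CL is replaced by an unbiased random surrogate that has a single kink. The degrees of freedom are the number $K$ of observations at which the maximizer lies on the kink. Apart from these $K$ observations, the in-sample ratios have the product moments that one expects of out-of-sample ratios. In correctly specified convex likelihood models, this is an exact identity. When ratios are bounded, we further show that the randomization costs $O(K)$ in log-likelihood and that, in those same models, $K$ has the order of the null likelihood ratio statistic in mean. Unlike the split construction, ours prescribes the estimator, and a non-convex model must be replaced by its convex hull in the numerator.

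The closest finite-sample results for unsplit ratios concern a fixed dimension. \citet{Agrawal2020} and \citet{Guo2021} bound the moment generating function of the multinomial statistic by that of a gamma law, using a distribution-free polynomial identity. \citet{Ming2026} calibrate the best mixture of one ratio with the constant one. The regret bound of \citet{Cover1991} covers mixtures of finitely many ratios, at a cost of order $\log n$ per component. In infinite dimension, the usual bounds pass through entropy or Rademacher complexities, with constants that are not sharp \citep{Wong1995,Bartlett2005,Boucheron2011}. Observable degrees of freedom are known under Gaussian noise, where \citet{Meyer2000} count the dimension of the fitted face of a cone and \citet{Bellec2021} builds confidence sets from such counts. Interpolated observations are used for the same purpose in quantile regression \citep{Li2007}.

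Our proof sums over the possible sets of active observations. We borrow this device from the theory of LP-type problems and stable compression, where it controls the probability that a new constraint is violated \citep{Gartner2001,Bousquet2020,Campi2023,Calafiore2026}. The thresholds act like the splitting of \citet{Nummelin1978}, and the argument was suggested by the Gaussian change of variables of \citet{Ramer1974}. To our knowledge, the estimator and the resulting identity are new.

Section 2 states the results, and Section 3 proves them. Auxiliary facts are collected in the Appendix.

\section{Main results}

Let $\W$ be a non-empty compact convex subset of a separable Hilbert space. We call a Borel function $f:\mathbb{X}\times\W\to[1,\infty)$ a \emph{concave family} if $f(\bx;\cdot)$ is concave and upper semicontinuous for each $\bx$. This is assumed throughout. In the main application, $f$ is a CL divided by its lower envelope.

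Draw IID thresholds $T_1,\dots,T_n$, independently of the data, with $\Pr(T_i>t)=1/t$ for $t\ge1$. Let $\hat w$ be the maximizer of least norm of the concave function
\begin{equation}
M(w)=\sum_{i=1}^n\min\{f(\bX_i;w),T_i\}.\label{eq:M}
\end{equation}
Since $\E\min\{y,T_i\}=1+\log y$ for $y\ge1$, the mean of $M(w)$ given the data is $n+\sum_i\log f(\bX_i;w)$. Hence $\hat w$ is a randomized maximum CL estimator. When $\W$ is a polytope and $f$ is affine, maximizing $M$ is a linear program. Define
\[
Y_i=f(\bX_i;\hat w),\qquad I_0=\{i:Y_i=T_i\},\qquad K=|I_0|.
\]

The DGP enters only through a Borel function $u:\mathbb{X}\to(0,1]$ for which the ratios $r(\bx;w)=u(\bx)f(\bx;w)$ satisfy
\begin{equation}
\E\left[r(\bX;w)\right]\le1\quad\text{for every }w\in\W.\label{eq:null}
\end{equation}
Note that $\hat w$ and $K$ do not depend on $u$. Put $E_i=r(\bX_i;\hat w)$ for $i\notin I_0$ and $E_i=0$ for $i\in I_0$, and let
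\[
V_n(\lambda)=\prod_{i=1}^n(1-\lambda+\lambda E_i),\qquad\hat\Lambda_n=\sum_{i=1}^n\log r(\bX_i;\hat w).
\]
The following is our central result.

\begin{prop}\label{prop:main}
Assume (\ref{eq:null}), and let $n\in\mathbb{N}$.

(a) For every $I\subseteq[n]$ and $\lambda\in[0,1]$,
\[
\E\Big[\prod_{i\in I}E_i\Big]\le1\quad\text{and}\quad\E\left[V_n(\lambda)\right]\le1.
\]
Both are equalities if (\ref{eq:null}) is an equality for every $w$.

(b) For every $\lambda\in(0,1)$,
\[
\E\big[(1-\lambda)^K\exp(\lambda\hat\Lambda_n)\big]\le1.
\]
\end{prop}

If $K$ were constant, then (b) would bound the moment generating function of $2\hat\Lambda_n$ by that of $\chi^2_{2K}$. The bound involves neither the dimension of $\W$ nor an upper bound on $f$. Either statistic may be averaged over $\lambda$, or over draws of the thresholds, and still has mean at most one.

To apply the result, let
\[
q(\bx;w)=\prod_{j=1}^Jq_j(\bx;w)^{\omega_j},
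\]
where each $q_j(\cdot;w)$ is a density of the same form as $p_j$, jointly Borel, and affine and upper semicontinuous in $w$. Suppose that $q(\bx;w)\ge m(\bx)>0$ for all $w$, for some Borel function $m$. A weighted geometric mean is concave and increasing, so $f=q/m$ is a concave family. Examples are:
\begin{itemize}
\item all mixtures $q_j(\bx;w)=\int p_j(\bx;\bt)\,w(\mathrm{d}\bt)$, when $\Theta$ is compact and each $p_j(\bx;\cdot)$ is positive and continuous;
\item the non-increasing, left-continuous densities on $(0,1]$ that lie between two positive constants, regarded as a subset of $L^2$.
\end{itemize}
A lower envelope can always be created by averaging each $q_j$ with a fixed positive density.

Define the unsplit log-CL ratio and the critical value
\[
\hat\Lambda_n(\bt)=\sum_{i=1}^n\log\frac{q(\bX_i;\hat w)}{\max\{p_{\bm\omega}(\bX_i;\bt),m(\bX_i)\}},\qquad c_\alpha(k)=k+\sqrt{2ks_k}+s_k,
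\]
where $s_k=\log\{(k+1)(k+2)/\alpha\}$ and $\alpha\in(0,1)$. The denominator is simply the CL whenever the family contains the model. Let
\[
\mathcal{C}_n^\alpha=\{\bt\in\Theta:\hat\Lambda_n(\bt)\le c_\alpha(K)\}.
\]

\begin{prop}\label{prop:sets}
Under (\ref{eq:null}), $\Pr\{\hat\Lambda_n>c_\alpha(K)\}\le\alpha$. In particular, for the CL family above,
\[
\Pr(\bt^*\in\mathcal{C}_n^\alpha)\ge1-\alpha
\]
for every $n$ and every DGP whose components are correct at $\bt^*$. The test that rejects $\mathrm{H}_0:\bt^*\in\Theta_0$ when $\inf_{\bt\in\Theta_0}\hat\Lambda_n(\bt)>c_\alpha(K)$ has level $\alpha$.
\end{prop}

The test requires one fit for the numerator and one fit under the null hypothesis, both on the whole sample.

\subsection{Comparison with the ordinary likelihood ratio}

Let $w^*$ be an exact maximizer of $\sum_i\log f(\bX_i;w)$. The ordinary statistic and the loss due to randomization are
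\[
\Lambda_n=\sum_{i=1}^n\log r(\bX_i;w^*),\qquad D_n=\Lambda_n-\hat\Lambda_n\ge0.
\]
The loss $D_n$ does not depend on $u$, and it too is controlled by $K$.

\begin{prop}\label{prop:loss}
Suppose that $f\le B$ for some $B>1$, and let $t>0$.

(a) For any data,
\[
\Pr\{D_n>(B-1)(2.4K+2t)\mid\mathbf{X}_n\}\le e^{-t},\qquad\E[D_n\mid\mathbf{X}_n]\le2(B-1)\,\E[K\mid\mathbf{X}_n].
\]

(b) Under (\ref{eq:null}),
\[
\Pr\{\Lambda_n>B(2.4K+2t)\}\le e^{-t}.
\]
\end{prop}

By (a), except with probability $e^{-t}$, our test rejects whenever the ordinary log-CL ratio exceeds $c_\alpha(K)+(B-1)(2.4K+2t)$. By (b), one may instead keep the ordinary statistic and use the thresholds only to obtain $K$.

It remains to show that $K$ is not too large. Write $\Delta_i(w)=f(\bX_i;w)-f(\bX_i;w^*)$.

\begin{prop}\label{prop:size}
Suppose that $f\le B$ for some $B>1$.

(a) If (\ref{eq:null}) is an equality for every $w$, and $r(\cdot;w^\circ)=1$ for some $w^\circ\in\W$, then for every $n$,
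\[
\frac{\E[K]}{8B^4}\le\E[\Lambda_n]\le(2B-1)\,\E[K].
\]

(b) If $f\ge2$, then for any data, with independent uniform signs $\sigma_i$,
\[
\E[K\mid\mathbf{X}_n]\le\E_{\sigma}\sup_{w\in\W}\sum_{i=1}^n\Big\{\frac B2\,\sigma_i\Delta_i(w)-\frac{\Delta_i(w)^2}{4B^3}\Big\}.
\]
\end{prop}

Part (a) applies to every correctly specified convex likelihood model as above for which $q/m$ is bounded. It holds at each true density separately. Thus the mean of the critical value in Proposition \ref{prop:loss}(b) is at most a multiple of $\E[\Lambda_n]+t$, with a factor that depends only on $B$, although $\E[\Lambda_n]$ is unknown. In such models we also obtain a computable error bound for the exact maximum likelihood estimator. By Proposition \ref{prop:loss}(b) and Lemma \ref{lem:strong}, with probability at least $1-e^{-t}$,
\[
\sum_{i=1}^n\Big\{\frac{q(\bX_i;w^*)-q(\bX_i;w^\circ)}{m(\bX_i)}\Big\}^2\le2B^3(2.4K+2t).
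\]

Part (b) applies to general CLs and under any alternative, and the condition $f\ge2$ is met by halving $m$. Its right-hand side is an offset Rademacher complexity in the sense of \citet{Liang2015}. For the convex hull of $N$ functions with values in $[2,B]$, it is at most $B^2\sqrt{n\log(N)/2}$, which can be far below the dimension $N-1$.

\subsection{Learning the weights}

The family may depend on the value $\bt$ under test, and this allows the weights to be estimated as well. In the setting of the mixture example, let $w$ be a probability measure on $[J]\times\Theta$ and put
\[
L(\bx;w)=\int\frac{p_j(\bx;\bt')}{p_j(\bx;\bt)}\,w(\mathrm{d}j,\mathrm{d}\bt').
\]
For every $\bm\omega$ and $\bt'$, the choice $w=\bm\omega\otimes\delta_{\bt'}$ gives $L(\bx;w)\ge p_{\bm\omega}(\bx;\bt')/p_{\bm\omega}(\bx;\bt)$. For $c\in(0,1)$, the pair $f=1+(1-c)L/c$ and $u=c$ satisfies (\ref{eq:null}) when $\bt=\bt^*$. So does the pair $f=2+2\min\{L,3\}$ and $u=1/4$, to which Propositions \ref{prop:loss} and \ref{prop:size}(b) apply with $B=8$, however large the ratios may be.

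A local version of this construction shows that Proposition \ref{prop:main}(a) recovers the constant in Wilks's theorem. Let $\bm{s}:\mathbb{X}\to\mathbb{R}^k$ satisfy $\|\bm{s}\|\le1$ and have mean zero whenever $\bt=\bt^*$. It may be built from component scores that are truncated, recentered under their own components, and rescaled. Take $\epsilon_n\in(0,1)$ with $\epsilon_n\to0$ and $\sqrt n\epsilon_n\to\infty$, and set
\[
\W=\{w\in\mathbb{R}^k:\|w\|\le\epsilon_n\},\qquad u=1-\epsilon_n,\qquad r(\bx;w)=1+w^\top\bm{s}(\bx).
\]
Write $\bm{G}_n=n^{-1/2}\sum_i\bm{s}(\bX_i)$ and $\bm\Sigma_n=n^{-1}\sum_i\bm{s}(\bX_i)\bm{s}(\bX_i)^\top$. Then $Q_n=\bm{G}_n^\top\bm\Sigma_n^{-1}\bm{G}_n$ is the sandwich-corrected score statistic.

\begin{prop}\label{prop:wilks}
For this family, $K\le k$ almost surely. Consider any sequence of DGPs under which $\bm{G}_n=O_{\mathrm{P}}(1)$ and $\bm\Sigma_n$ converges in probability to a positive definite matrix. For fixed $\lambda\in(0,1)$ and $\eta=2\lambda-\lambda^2$,
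\[
V_n(\lambda)=(1-\eta)^{K/2}\exp\{\eta Q_n/2+o_{\mathrm{P}}(1)\}.
\]
\end{prop}

The moment generating function of $\chi_k^2/2$ is $(1-\eta)^{-k/2}$. With the choice of $\eta$ given by Lemma \ref{lem:gamma}, the finite-sample valid test $V_n(\lambda)>1/\alpha$ therefore rejects whenever
\[
Q_n>k+2\sqrt{k\log(1/\alpha)}+2\log(1/\alpha)+o_{\mathrm{P}}(1).
\]

For example, suppose that each coordinate is specified to be $\mathrm{N}(\theta,1)$, and that the coordinates happen to be independent. For any weights and any estimator, the split confidence interval of \citet{Nguyen2020} has half-width at least $2\sqrt{\log(1/\alpha)/n}$, whatever the value of $d$. With $s(\bx)=d^{-1}\sum_j\mathrm{sign}(x_j-\theta)$, the statistic $Q_n$ has local noncentrality $(2/\pi)nd(\theta-\theta^*)^2$. For fixed $d$ and large $n$, our test thus detects shifts that are smaller by a factor of order $\sqrt d$, and it remains valid under every dependence between the coordinates.

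\subsection{Always-valid inference}

When the data arrive sequentially, refit at the times $2^l$, for $l\ge0$, and put $\alpha_l=\alpha/\{(l+1)(l+2)\}$. By Proposition \ref{prop:sets} and a union bound,
\[
\Pr\Big(\forall n\in\mathbb{N}:\bt^*\in\bigcap_{l:2^l\le n}\mathcal{C}_{2^l}^{\alpha_l}\Big)\ge1-\alpha.
\]
These sets are therefore valid at any random time. The critical value at the latest refit is $O\{K+\log\log n+\log(1/\alpha)\}$.

\section{Proofs}

Two lemmas underlie all of the results. For the first, fix the data and allow arbitrary thresholds $t_i\in[0,\infty]$ in (\ref{eq:M}). Abbreviate $f_i(w)=f(\bX_i;w)$. The \emph{pattern} of the fit is the partition $(I_+,I_0,I_-)$ of $[n]$ according to whether $t_i$ is greater than, equal to, or less than $f_i(\hat w)$.

For any ordered partition $\pi=(\pi_+,\pi_0,\pi_-)$ of $[n]$, let $w_\pi$ be the maximizer of least norm of
\[
M_\pi(w)=\sum_{i\in\pi_+}f_i(w)+\sum_{i\in\pi_0}\min\{f_i(w),t_i\}.
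\]
The point $w_\pi$ depends only on the observations in $\pi_+\cup\pi_0$ and the thresholds in $\pi_0$. Say that $v\in\W$ \emph{agrees} with $\pi$ if $t_i>f_i(v)$ on $\pi_+$, $t_i=f_i(v)$ on $\pi_0$, and $t_i<f_i(v)$ on $\pi_-$.

\begin{lem}\label{lem:local}
The pattern equals $\pi$ if and only if $w_\pi$ agrees with $\pi$. In that case, $\hat w=w_\pi$.
\end{lem}

\begin{proof}
For $v,w\in\W$, write $v_\tau=v+\tau(w-v)$. Let $F$ be concave and upper semicontinuous. We claim that $v$ is the least-norm maximizer of $F$ if and only if, for each $w\ne v$ and all small $\tau>0$, either $F(v_\tau)<F(v)$, or $F(v_\tau)=F(v)$ and $\|v_\tau\|>\|v\|$.

Necessity is clear. Conversely, suppose that the least-norm maximizer is some $w\ne v$. If $F(w)>F(v)$, then $F(v_\tau)>F(v)$ for all $\tau\in(0,1]$. Otherwise, $F(v_\tau)=F(v)$ and $\|v_\tau\|<\|v\|$ for all such $\tau$. In both cases the criterion fails, which proves the claim.

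Now let $v$ agree with $\pi$, and fix $w$. Each map $\tau\mapsto f_i(v_\tau)$ is concave and upper semicontinuous, and so is continuous at zero. The strict inequalities on $\pi_+$ and $\pi_-$ thus persist for small $\tau\ge0$, giving
\[
M(v_\tau)=M_\pi(v_\tau)+\sum_{i\in\pi_-}t_i.
\]
By the claim, $v=\hat w$ if and only if $v=w_\pi$. Taking $v=\hat w$ proves one direction of the lemma, and taking $v=w_\pi$ proves the other.
\end{proof}

The second lemma compares our thresholds with thresholds drawn from another law. Let $\mathbb{Y}$ be an interval, $[1,B]$ or $[1,\infty)$, that contains all values of $f$. Primes denote derivatives in $y$.

\begin{lem}\label{lem:change}
Let $\bX_1,\dots,\bX_n$ be independent, but not necessarily identically distributed. Let $b_i:\mathbb{X}\times\mathbb{Y}\to[0,1]$ and $h_i:\mathbb{X}\times\mathbb{Y}\to[0,\infty)$ be Borel, with $b_i(\bx,\cdot)$ non-increasing and continuously differentiable. Suppose that, for all $i$ and $w$,
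\begin{equation}
\E\left[b_i(\bX_i,f_i(w))+\{1-1/f_i(w)\}\,h_i(\bX_i,f_i(w))\right]\le1.\label{eq:cond}
\end{equation}
Then $\E[Z]\le1$, where
\[
Z=\prod_{i\in I_+}Y_i\,b_i(\bX_i,Y_i)\prod_{i\in I_0}\{-Y_i^2\,b_i'(\bX_i,Y_i)\}\prod_{i\in I_-}h_i(\bX_i,Y_i).
\]
Equality holds if (\ref{eq:cond}) is always an equality.
\end{lem}

\begin{proof}
Given the data, draw independent thresholds $\tilde T_i\in[0,\infty]$. Give $\tilde T_i$ the density $-b_i'(\bX_i,\cdot)$ on $\mathbb{Y}$, an atom of mass $1-b_i(\bX_i,1)$ at zero, and the remaining mass at infinity. For $y\in\mathbb{Y}$,
\[
\Pr(\tilde T_i>y\mid\bX_i)=b_i(\bX_i,y),\qquad\Pr(\tilde T_i<y\mid\bX_i)=1-b_i(\bX_i,y).
\]
Let $\Pi$ and $\tilde\Pi$ be the patterns obtained from $(T_i)$ and $(\tilde T_i)$, and define
\[
H_i(w)=\E\left[\{1-1/f_i(w)\}\,h_i(\bX_i,f_i(w))\right],\qquad\tilde H_i(w)=1-\E\left[b_i(\bX_i,f_i(w))\right].
\]
Condition (\ref{eq:cond}) says that $H_i\le\tilde H_i$.

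Fix $\pi$, and condition on the observations in $\pi_+\cup\pi_0$ and the thresholds $\bm{t}=(t_i)_{i\in\pi_0}$. This fixes $w_\pi$. By Lemma \ref{lem:local}, the event $\{\Pi=\pi\}$ then factorizes over the indices, and $\hat w=w_\pi$ on it.
\begin{itemize}
\item For $i\in\pi_+$, the event $T_i>f_i(w_\pi)$ has probability $1/f_i(w_\pi)$, which cancels the factor $Y_i$ in $Z$.
\item For $i\in\pi_-$, integrating over both $\bX_i$ and $T_i$ gives $H_i(w_\pi)$.
\item For $i\in\pi_0$, we must have $t_i=f_i(w_\pi)\in\mathbb{Y}$. The density $t_i^{-2}$ of $T_i$ then cancels the factor $Y_i^2$.
\end{itemize}
Writing $\chi$ for the indicator that $t_i=f_i(w_\pi)$ for all $i\in\pi_0$, we obtain
\begin{align*}
\E[Z;\Pi=\pi]&=\E\int_{\mathbb{Y}^{\pi_0}}\chi\prod_{i\in\pi_+}b_i(\bX_i,f_i(w_\pi))\prod_{i\in\pi_0}\{-b_i'(\bX_i,t_i)\}\prod_{i\in\pi_-}H_i(w_\pi)\,\mathrm{d}\bm{t}\\
&\overset{\text{(i)}}{\le}\E\int_{\mathbb{Y}^{\pi_0}}\chi\prod_{i\in\pi_+}b_i(\bX_i,f_i(w_\pi))\prod_{i\in\pi_0}\{-b_i'(\bX_i,t_i)\}\prod_{i\in\pi_-}\tilde H_i(w_\pi)\,\mathrm{d}\bm{t}\\
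&\overset{\text{(ii)}}{=}\Pr(\tilde\Pi=\pi).
\end{align*}
Here (i) is (\ref{eq:cond}). Step (ii) is the same factorization for the thresholds $\tilde T_i$, whose atoms at zero and infinity cannot equal a value of $f$. The probabilities $\Pr(\tilde\Pi=\pi)$ sum to one over $\pi$, and (i) is the only inequality used.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}

Let each $g_i$ be either $z\mapsto1-\lambda_i+\lambda_iz$, with $\lambda_i\in[0,1]$, or $z\mapsto z^\lambda$. Apply Lemma \ref{lem:change} with
\[
h_i(\bx,y)=g_i(u(\bx)y),\qquad b_i(\bx,y)=h_i(\bx,y)/y.
\]
With $z=u(\bx)y$, we have $-y^2b_i'=g_i(z)-zg_i'(z)$. This equals $1-\lambda_i$ in the first case and $(1-\lambda)z^\lambda$ in the second, so $b_i$ is non-increasing. Also, $b_i(\bx,1)=g_i(u(\bx))\le1$.

The left-hand side of (\ref{eq:cond}) is $\E[g_i(r(\bX_i;w))]$, which is at most one by Jensen's inequality and (\ref{eq:null}). It equals one when $g_i$ is affine and (\ref{eq:null}) is an equality.

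In the first case, $Z=\prod_i(1-\lambda_i+\lambda_iE_i)$. The choices $\lambda_i=\mathbf{1}\{i\in I\}$ and $\lambda_i=\lambda$ give (a). In the second case, $Z=(1-\lambda)^K\exp(\lambda\hat\Lambda_n)$, which gives (b).

\subsection{Proof of Proposition \ref{prop:sets}}

For each $k\ge0$ and $\lambda\in(0,1)$, Proposition \ref{prop:main}(b) and Markov's inequality give
\[
\Pr\{K=k,\ \hat\Lambda_n>c_\alpha(k)\}\le(1-\lambda)^{-k}e^{-\lambda c_\alpha(k)}.
\]
The infimum over $\lambda$ is at most $e^{-s_k}$. This follows from Lemma \ref{lem:gamma} when $k\ge1$, and by letting $\lambda\to1$ when $k=0$. Since $\sum_{k\ge0}e^{-s_k}=\alpha$, the first claim follows.

For the CL family, take $u=m/\max\{p_{\bm\omega}(\cdot;\bt^*),m\}$. Then (\ref{eq:null}) follows from (\ref{eq:basic}), and $\hat\Lambda_n=\hat\Lambda_n(\bt^*)$. This proves the coverage claim. If $\bt^*\in\Theta_0$, then rejection implies $\bt^*\notin\mathcal{C}_n^\alpha$, so the test has level $\alpha$.

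\subsection{Proof of Proposition \ref{prop:loss}}

Condition on the data. Let $z_i=f_i(w^*)$, fix $s\in(0,1)$, and put $\kappa=s/(B-1)$. By concavity of $f$ and optimality of $\hat w$, for $\tau\in(0,1]$,
\[
\sum_i\min\{Y_i+\tau(z_i-Y_i),T_i\}\le\sum_i\min\{Y_i,T_i\}.
\]
Differentiating at $\tau=0$ gives $\sum_{i\in I_+}(z_i-Y_i)+\sum_{i\in I_0}\min\{z_i-Y_i,0\}\le0$. Hence
\begin{equation}
\kappa\sum_{i\in I_+}(Y_i-z_i)\ge-sK.\label{eq:foc}
\end{equation}

We apply Lemma \ref{lem:change} to the fixed data, with $\mathbb{Y}=[1,B]$ and
\[
h_i(y)=(z_i/y)^\kappa,\qquad b_i(y)=1-(1-1/y)h_i(y).
\]
Condition (\ref{eq:cond}) is an equality, $b_i(1)=1$, and
\begin{equation}
-y^2b_i'(y)=\{1-\kappa(y-1)\}h_i(y)\ge(1-s)h_i(y).\label{eq:tie}
\end{equation}
We claim further that
\begin{equation}
y\,b_i(y)\ge e^{\kappa(y-z_i)}h_i(y),\label{eq:plus}
\end{equation}
which in particular shows that $b_i\ge0$. The claim is that $\phi(z)=y(y/z)^\kappa-(y-1)-e^{\kappa(y-z)}$ is non-negative on $[1,B]$. We have $\phi(y)=0$ and
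\[
\frac{\mathrm{d}\phi}{\mathrm{d}z}=\kappa\{e^{\kappa(y-z)}-(y/z)^{1+\kappa}\}.
\]
This derivative has the sign of $\psi(z)-\psi(y)$, where $\psi(v)=(1+\kappa)\log v-\kappa v$. The function $\psi$ is increasing on $[1,1+1/\kappa]\supseteq[1,B]$. Thus $\phi$ is minimized at $z=y$, proving (\ref{eq:plus}).

Since $\prod_ih_i(Y_i)=e^{\kappa D_n}$, inequalities (\ref{eq:foc})--(\ref{eq:plus}) and Lemma \ref{lem:change} yield
\begin{equation}
\E\left[\{(1-s)e^{-s}\}^Ke^{\kappa D_n}\mid\mathbf{X}_n\right]\le1.\label{eq:lossmgf}
\end{equation}
Take $s=1/2$ and note that $1/2+\log2<1.2$. Then
\[
U=\exp\Big\{\frac{D_n}{2(B-1)}-1.2K\Big\}
\]
has conditional mean at most one, and Markov's inequality gives the tail bound in (a). Applying Jensen's inequality to (\ref{eq:lossmgf}), dividing by $\kappa$, and letting $s\to0$ gives the bound on the mean.

For (b), Proposition \ref{prop:main}(b) with $\lambda=1/2$ shows that $\tilde U=\exp(\hat\Lambda_n/2-1.2K)$ has mean at most one. By H\"older's inequality, so does
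\[
\tilde U^{1/B}U^{(B-1)/B}=\exp\{\Lambda_n/(2B)-1.2K\}.
\]
Markov's inequality completes the proof.

\subsection{Proof of Proposition \ref{prop:size}}

(a) Here $r(\cdot;w)=f(\cdot;w)/f(\cdot;w^\circ)$ takes values in $[1/B,B]$. Applying Jensen's inequality to Proposition \ref{prop:main}(b) and letting $\lambda\to0$ gives $\E[\hat\Lambda_n]\le\E[K]$. Adding the bound on $\E[D_n]$ from Proposition \ref{prop:loss}(a) gives the upper bound.

For the lower bound, put $Z_i=r(\bX_i;\hat w)-1$ and $\mu=\E[\sum_iZ_i]$. The equality case of Proposition \ref{prop:main}(a) gives $\E[E_i]=1$ for each $i$, so
\[
\mu=\E\Big[\sum_{i\in I_0}r(\bX_i;\hat w)\Big]\ge\E[K]/B.
\]
Since $\Lambda_n\ge0$, we have $\E[\hat\Lambda_n]\ge-\E[D_n]\ge-2B(B-1)\mu$. Let
\[
\varphi(z)=z-\log(1+z)=z^2\int_0^1\frac{v}{1+vz}\,\mathrm{d}v.
\]
Then $\E[\sum_i\varphi(Z_i)]=\mu-\E[\hat\Lambda_n]\le2B^2\mu$. The integral representation shows that $\varphi(\tau z)\le B\tau^2\varphi(z)$ for $\tau\in[0,1]$ and $-1<z\le B-1$. Comparing $w^*$ with $(1-\tau)w^\circ+\tau\hat w$, we find
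\[
\E[\Lambda_n]\ge\E\Big[\sum_i\log(1+\tau Z_i)\Big]\ge\tau\mu-2B^3\tau^2\mu.
\]
The choice $\tau=1/(4B^3)$ gives $\E[\Lambda_n]\ge\mu/(8B^3)\ge\E[K]/(8B^4)$.

(b) All expectations are now conditional on the data. Fix $i$ and the thresholds other than $T_i$. Let $y^+$ and $y^-$ be the values of $Y_i$ when $T_i$ is replaced by $\infty$ and by $0$, respectively.

By Lemma \ref{lem:local}, moving a threshold outside $I_0$ does not alter the fit, as long as it stays strictly on the same side of the fitted value. Hence $i\in I_+$ if and only if $T_i>y^+$, and then $Y_i=y^+$. Likewise, $i\in I_-$ if and only if $T_i<y^-$, and then $Y_i=y^-$. No threshold can satisfy both conditions, so $y^-\le y^+$.

The variable $\zeta_i=B\,\mathbf{1}\{T_i>B\}-2\,\mathbf{1}\{T_i<2\}$ has mean zero. Given the other thresholds, and because $2\le y^-\le y^+\le B$,
\[
\Pr(i\in I_0)=\frac1{y^-}-\frac1{y^+}\le\frac{y^+-y^-}4=\frac14\E[\zeta_iY_i].
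\]
Summing over $i$ gives $\E[K]\le\frac14\E[\sum_i\zeta_i\Delta_i(\hat w)]$. On the other hand, Lemma \ref{lem:strong} and Proposition \ref{prop:loss}(a) give $\E[\sum_i\Delta_i(\hat w)^2]\le2B^2\E[D_n]\le4B^3\E[K]$. Therefore
\[
\E[K]=2\E[K]-\E[K]\le\E\sup_{w\in\W}\sum_i\Big\{\frac12\zeta_i\Delta_i(w)-\frac{\Delta_i(w)^2}{4B^3}\Big\}.
\]
Finally, given the $\zeta_i$, draw independent signs $\sigma_i$ with means $\zeta_i/B\in[-1,1]$. Unconditionally, these signs are independent and uniform. The supremum is convex in $(\zeta_i)$, so Jensen's inequality allows us to replace $\zeta_i$ by $B\sigma_i$.

\subsection{Proof of Proposition \ref{prop:wilks}}

If $K>k$, then some $k+1$ thresholds form a point in the image of $\W\subset\mathbb{R}^k$ under an affine map that depends only on the data. That image has Lebesgue measure zero in $\mathbb{R}^{k+1}$. Hence $K\le k$ almost surely.

The family $f=r/u$ takes values between $1$ and $B=(1+\epsilon_n)/(1-\epsilon_n)$. Proposition \ref{prop:loss}(a) thus gives $D_n=O_{\mathrm{P}}(\epsilon_n)$. Uniformly over $\|\bm{v}\|\le\sqrt n\epsilon_n$,
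\[
\ell(\bm{v}):=\sum_i\log\{1+\bm{v}^\top\bm{s}(\bX_i)/\sqrt n\}=\bm{v}^\top\bm{G}_n-\tfrac12\{1+O(\epsilon_n)\}\,\bm{v}^\top\bm\Sigma_n\bm{v}.
\]
Let $\hat{\bm{v}}=\sqrt n\hat w$. Since $\ell(\hat{\bm{v}})\ge\ell(\bm{0})-D_n$, we have $\hat{\bm{v}}=O_{\mathrm{P}}(1)$. The point $\tilde{\bm{v}}=\bm\Sigma_n^{-1}\bm{G}_n$ is feasible with probability tending to one, and then $\ell(\hat{\bm{v}})\ge\ell(\tilde{\bm{v}})-D_n$. The expansion now gives $\hat{\bm{v}}-\tilde{\bm{v}}=o_{\mathrm{P}}(1)$.

Each of the at most $k$ terms of $\ell(\lambda\hat{\bm{v}})$ that are indexed by $I_0$ is $O(\epsilon_n)$. Consequently,
\begin{align*}
\log V_n(\lambda)&=K\log(1-\lambda)+\ell(\lambda\hat{\bm{v}})+O(\epsilon_n)\\
&=K\log(1-\lambda)+(\lambda-\lambda^2/2)Q_n+o_{\mathrm{P}}(1).
\end{align*}
The result follows because $1-\eta=(1-\lambda)^2$.

\section*{Appendix}

\subsection*{Technical requirements}

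The first lemma ensures that the estimators above are random variables. The other two are standard inequalities.

\begin{lem}\label{lem:meas}
Let $F(\xi,w)$ be a real Borel function, where $\xi$ ranges over a standard Borel space, and suppose that $F$ is concave and upper semicontinuous in $w\in\W$. Then $F(\xi,\cdot)$ has a unique maximizer of least norm, and it is a Borel function of $\xi$.
\end{lem}

\begin{proof}
The maximizers form a non-empty compact convex set, which has a unique point $v$ of least norm. For $\epsilon>0$, the function $F(\xi,w)-\epsilon\|w\|^2$ has a unique maximizer $v_\epsilon$. A Borel function that is upper semicontinuous in an argument ranging over a compact metric space admits a Borel selection of maximizers \citep[Cor.~1]{Brown1973}, so $v_\epsilon$ is Borel. We have $\|v_\epsilon\|\le\|v\|$ and $F(\xi,v_\epsilon)\ge F(\xi,v)-\epsilon\|v\|^2$. Every cluster point of $v_\epsilon$ as $\epsilon\to0$ therefore equals $v$.
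\end{proof}

\begin{lem}\label{lem:gamma}
For real $k,s>0$, there is a $\lambda\in(0,1)$ such that
\[
\lambda(k+\sqrt{2ks}+s)+k\log(1-\lambda)\ge s.
\]
\end{lem}

\begin{proof}
Use $-\log(1-\lambda)\le\lambda+\lambda^2/\{2(1-\lambda)\}$, with $\lambda=a/(1+a)$ and $a=\sqrt{2s/k}$.
\end{proof}

\begin{lem}\label{lem:strong}
If $f\le B$, then for every $w\in\W$,
\[
\sum_i\log\frac{f(\bX_i;w^*)}{f(\bX_i;w)}\ge\frac1{2B^2}\sum_i\Delta_i(w)^2.
\]
\end{lem}

\begin{proof}
Concavity of $f$ and optimality of $w^*$ give $\sum_i\Delta_i(w)/f(\bX_i;w^*)\le0$. Now apply Taylor's theorem, noting that the second derivative of the logarithm is at most $-1/B^2$ on $[1,B]$.
\end{proof}

In the mixture examples, $\W$ is the set of probability measures on a compact metric space. We identify it with a compact convex subset of $\ell^2$ through the affine homeomorphism $w\mapsto(2^{-l}\int\phi_l\,\mathrm{d}w)_{l\ge1}$, where $(\phi_l)$ is dense in the unit ball of the continuous functions.

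\end{document}
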